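# The Square-Root Sample Threshold for Demand-Aware Ride-Sharing Routing under Correlated Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much of the benefit of demand-aware ride-sharing routing can be realized when travel demands are correlated. A vehicle carrying one rider may pick up a second one, subject to deadlines. The service provider may draw forecasts, that is, samples of future demands conditioned on a history. For independent demands, dynamic programming over the $N$ node-slot pairs of the trip is known to be optimal. For general demands, we prove a sharp threshold at the approximation ratio $\sqrt N$, measured against the best online policy. On every network, under every demand law, and for every fixed $\epsilon>0$, polynomially many forecasts in expectation suffice for the ratio $O(N^{1/2+\epsilon})$, provided that the trip revenue is at most polynomially larger than the first rider's fare. The policy starts from a demand-independent route distribution, which we prove to exist but do not construct efficiently. Conversely, there are two-way networks on which the ratio $N^{1/2-\epsilon}$ requires $2^{N^{\Omega(1)}}$ forecasts, regardless of computing power. This ratio is also PSPACE-hard to attain when the demand law is given explicitly and each demand depends on at most two earlier ones.**

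## I. Introduction

A shared vehicle earns a second fare only if it is in the right place when a compatible customer appears. Its route must therefore be chosen with future demands in mind. Early studies either took these demands as known [3] or planned only for the requests already received [4].

Lin, Deng, Sun and Chen [1] proposed to plan with demand statistics instead. In their problem DART, a driver who has one rider on board selects a path that maximizes the expected revenue, counting a possible second rider. They solve it exactly by dynamic programming over node-slot pairs. The solution relies on the independence of demands across nodes and slots. Later guarantees for fleets and larger vehicles make similar assumptions [2], [5].

Actual demands are dependent. Weather, transit disruptions and return trips all make the requests seen so far informative about those to come. The relevant state is then the demand history of the whole city, which cannot be tabulated. A common remedy is to sample future scenarios from a forecasting model and to plan against them [6]. Under arbitrary correlations, sampling is provably near-optimal, up to an additive error, for optimal stopping [7] and for certain packing and matching problems [8]. This raises a basic question for demand-aware routing: *how much of the optimal revenue can be obtained from a manageable number of forecasts?*

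We determine the worst-case answer for one vehicle and one additional rider. Let $N$ be the number of node-slot pairs up to the first rider's deadline. Driving to a random pair earns a $1/N$ fraction of the optimum with no forecast at all. We show that polynomially many forecasts raise the guarantee to about $1/\sqrt N$, and that no better exponent is possible without exponentially many. Our contributions are as follows.

▷ In Sec. II, we extend the model of [1] to arbitrary joint demand laws that are accessed through forecasts.

▷ In Sec. III, we construct two-way networks on which the ratio $N^{1/2-\epsilon}$ requires a number of forecasts exponential in the deadline, where the deadline is $N^{\Omega(1)}$. The bound uses no complexity assumption. We also prove that this ratio is PSPACE-hard for explicit laws in which each demand depends on at most two earlier ones.

▷ In Sec. IV, we match the exponent on every network and for every demand law. For each integer $K\ge2$, a nested rollout policy attains the ratio $2N^{1/2+1/K}$ with $(NW)^{O(K)}$ forecasts in expectation. Here $W$ bounds the trip revenue relative to the first rider's fare. The main step is a structural theorem about following an arbitrary vehicle in real time. It supplies a demand-independent route generator, which we do not know how to compute in polynomial time. The two bounds therefore match in the number of forecasts; we make no such claim for running time.

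▷ In Sec. V, we show that the lower bounds survive any fixed waiting allowance. We also show that the rollout policy is near-optimal within any given list of routes, with a nesting depth logarithmic in the length of the list.

## II. System Model

### A. Network and Payment Model

We follow [1]. The region graph $\mathcal G=(\mathcal V,\mathcal E)$ has positive integer travel times, and $\Delta^{\mathsf F}_{i,j}$ is the fastest travel time from $i$ to $j$. The network is *two-way* if every edge can be driven in both directions in the same time.

A customer going from $i$ to $j$ must be delivered within $\Delta^{\max}_{i,j}$ slots. If the ride takes $\tau$ slots, the customer pays

$$U^{\mathsf{NRS}}_{i,j}-\beta(\tau-\Delta^{\mathsf F}_{i,j}),$$

which is assumed nonnegative for timely rides. Here $U^{\mathsf{NRS}}_{i,j}$ is the solo fare and $\beta\ge0$ is the discounting rate.

### B. Ride-sharing Scenario

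At slot 0 the vehicle is at $s$ with Rider-I, whose destination is $d$. We write

$$\Delta=\Delta^{\max}_{s,d},\qquad U=U^{\mathsf{NRS}}_{s,d}>0,\qquad N=|\mathcal V|(\Delta+1).$$

The vehicle may pick up one more customer, Rider-II, at the node and slot where that customer appears. Unlike [1], we allow the driver to wait and to decline a request. Our lower bounds hold with or without these two options.

### C. Travel Demand Model

Let $\xi_t$ record the requests of slot $t$, at most one per node, together with any side information. The sequence $\xi=(\xi_0,\dots,\xi_\Delta)$ has an arbitrary law $P$ with finite support. It is unaffected by the vehicle. At slot $t$, the provider has observed $\xi_{\le t}$.

A *forecast* takes a history $x_{\le t}$ and returns a fresh sample from $P(\cdot\mid\xi_{\le t}=x_{\le t})$, or reports that the history is impossible. The history may be real or hypothetical.

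We also consider an explicit description, the *two-parent model*. The node-slot pairs are listed in nondecreasing order of slot. Each pair has a table giving the law of its request, conditioned on the outcomes of at most two earlier pairs in the list. With no parents, this is the demand model of [1].

TABLE I. Key Notations.

| Notation | Meaning |
|---|---|
| $\Delta$, $U$ | Deadline and solo fare of Rider-I |
| $N$ | Number of node-slot pairs |
| $\xi$, $P$ | Demand sequence and its law |
| $A$, $B$ | Routes |
| $e(B)$ | Stopping point of route $B$ |
| $r(w,\xi)$ | Total revenue from stopping at $w$ |
| $W$ | Known bound with $r\le WU$ |
| $b$, $\mu$ | Route generator and its average over stopping points |

## III. Problem Formulation

### A. Stage 2

The search for Rider-II stops at a pair $w=(i,t)$ with $t+\Delta^{\mathsf F}_{i,d}\le\Delta$. The driver then takes the more profitable of two options. She either delivers Rider-I alone along a fastest path, or accepts the request at $w$, if there is one and both riders can be delivered in time.

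For a request with destination $j$, Theorem 2 of [1] shows that feasibility and the optimal revenue are decided by two candidates: $i\to j\to d$ and $i\to d\to j$, with each leg a fastest path. The total revenue $r(w,\xi)$ is thus easy to compute. We let $W\ge1$ be a known number with $0\le r\le WU$.

### B. Stage 1

A *route* $B=(B_0,\dots,B_\Delta)$ lists one action per slot. At a node, the vehicle enters an edge, waits, or stops. While it is on an edge, and after it has stopped, the action is a dummy symbol. Every route stops exactly once, at its *stopping point* $e(B)$. There are at most $N$ stopping points.

A *policy* $\sigma$ draws $B_t$ from a distribution $\sigma(\cdot\mid B_{<t},\xi_{\le t})$ on the actions that can be completed to a route. Let $\sigma(B\mid\xi)$ be the product of these probabilities over $t$. Problem DART with correlated demands is

$$\mathsf{OPT}=\max_\sigma\mathsf{Val}(\sigma),\qquad \mathsf{Val}(\sigma)=\sum_{\xi,B}P(\xi)\,\sigma(B\mid\xi)\,r(e(B),\xi). \tag{1}$$

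The maximum is attained by a deterministic policy, and $\mathsf{OPT}\ge U$. The benchmark knows $P$ but cannot see the future.

A *forecast-driven* policy knows the network, the deadlines and the fares, and has access to $P$ only through forecasts. It has *ratio* $\alpha$ if it earns at least $\mathsf{OPT}/\alpha$ under every demand law.

We first state the hardness results.

***Theorem** 1:* For every $\epsilon\in(0,1/2)$ there are a constant $c>0$ and arbitrarily large two-way networks, with $\Delta\ge N^c$, $W=N$ and fares equal to fastest travel times, for which the following holds. If a forecast-driven policy uses at most $2^{c\Delta}$ forecasts in expectation under every demand law, then under some demand law it earns at most $\mathsf{OPT}/N^{1/2-\epsilon}$.

*Proof:* See Appendices VIII-A and VIII-B. ∎

***Theorem** 2:* For every $\epsilon\in(0,1/2)$, it is PSPACE-hard to distinguish $\mathsf{OPT}=NU$ from $\mathsf{OPT}\le N^{1/2+\epsilon}U$ in the two-parent model, even on two-way networks with fares equal to fastest travel times. Hence no randomized polynomial-time policy has ratio $N^{1/2-\epsilon}$ in this model unless $\mathrm{PSPACE}=\mathrm{BPP}$.

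*Proof:* See Appendices VIII-A and VIII-C. ∎

In both proofs the vehicle plays the prover of an interactive proof, and requests elsewhere in the city announce the verifier's coins. The difficulty is that demands cannot close a road. The vehicle is free to drive as though different coins had been announced.

We therefore make its position carry a checksum of the coins it has acted on, and we place Rider-II at the checksum of the true coins. The checksum has $2\ell$ coordinates. A vehicle that has deviated can repair it only by foreseeing $\ell$ future random values. This is the source of the exponent $1/2$.

## IV. Demand-Aware Routing at the Threshold

We now show that no network and no demand law can force a larger exponent. Logarithms are natural, $H$ denotes entropy, and $D(\cdot\|\cdot)$ denotes relative entropy.

### A. A Demand-Independent Route Generator

A *route generator* $b$ assigns to each stopping point $w$ a distribution $b(\cdot\mid w)$ on the routes that stop at $w$.

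A *pursuit rule* $\pi$ drives one vehicle while watching another. If the other vehicle follows route $A$, the rule draws $B_t$ from a distribution that depends only on $B_{<t}$ and $A_{\le t}$. Let $\pi(\cdot\mid A)$ be the resulting distribution on routes.

***Theorem** 3:* For every network and every $s$, $d$ and $\Delta$, there are a route generator $b$ and a pursuit rule $\pi$ such that, for every route $A$,

$$D\big(b(\cdot\mid e(A))\,\big\|\,\pi(\cdot\mid A)\big)\le\tfrac12\ln N. \tag{2}$$

*Proof:* See Appendix VIII-D. ∎

The generator needs only the stopping point of $A$, but needs it in advance. The pursuit rule never looks ahead. By (2), giving up the advance knowledge costs at most half of the $\ln N$ nats that describe a stopping point.

The factor one half comes from symmetry. Two routes drawn independently toward a common stopping point share at most $\ln N$ nats, and neither can lead the other in revealing more than half of them.

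Let $\mu$ be the distribution that chooses a stopping point $w$ uniformly and then draws a route from $b(\cdot\mid w)$. It does not depend on the demand law, so preparing it uses no forecast.

### B. Improving the Generator by Nested Rollouts

Applying $\pi$ directly would require the optimal policy, which is unknown. We use $\pi$ only in the analysis.

The algorithm starts from the policy $\sigma_0$ that follows $\mu$. To choose an action, policy $\sigma_k$ simulates the rest of the trip under $\sigma_{k-1}$. It accepts the simulated trip with probability proportional to its slightly shifted revenue, and copies the first action of the first accepted trip. The shift is $\eta=U/(2N)$.

**Algorithm 1** $\mathsf{Act}(k,B_{<t},x_{\le t})$: the action of $\sigma_k$ at slot $t$

1. **if** $k=0$ **then** return a draw of $B_t$ from $\mu$ conditioned on $B_{<t}$
2. **loop**
3. &emsp; Draw a forecast $x'$ given $x_{\le t}$, and set $B'_{<t}=B_{<t}$
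4. &emsp; **for** $u=t,\dots,\Delta$ **do** $B'_u=\mathsf{Act}(k-1,B'_{<u},x'_{\le u})$
5. &emsp; With probability $\dfrac{r(e(B'),x')+\eta}{WU+\eta}$, return $B'_t$
6. **end loop**

***Theorem** 4:* Let $\mu$ come from a generator satisfying (2). For every demand law and every integer $K\ge2$,

$$\mathsf{Val}(\sigma_{K-1})\ge\frac{\mathsf{OPT}}{2N^{1/2+1/K}}.$$

Over the whole trip, $\sigma_{K-1}$ uses at most $(6N^2W)^{K-1}$ forecasts in expectation.

*Proof:* See Appendix VIII-E. ∎

Apart from the conditional draws from $\mu$, the algorithm performs polynomial work per forecast. Theorems 1 and 4 together give the threshold.

***Corollary** 1:* On instances with $W\le N$, the ratio $O(N^\gamma)$ is attainable with polynomially many forecasts in expectation for every $\gamma>1/2$. For $\gamma<1/2$, it is not attainable even with $2^{N^{o(1)}}$ forecasts.

## V. Discussions

### A. Do the Lower Bounds Need Large Fares or Impatient Riders?

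A ratio of total revenues cannot exceed $W$, so Theorems 1 and 2 need a valuable second ride. If the objective is the number of additional pickups, as in [2], fares play no role. The proofs then separate a pickup probability of 1 from a pickup probability of at most $N^{-1/2+\epsilon}$.

Suppose next that Rider-II will wait $\theta$ slots, where $\theta$ is fixed, and that both deadlines are extended by $\theta$. In Appendix VIII-A, set $\beta=0$ and multiply all travel times and request times by $\theta+1$. A vehicle that reaches Rider-II has no time for an extra edge, and can wait at most $\theta$ slots in total. It must therefore still make each move before the next announcement. The proofs apply unchanged, and $N$ grows only by a constant factor.

### B. How to Route within a Short List of Candidates?

A provider may restrict the vehicle to a list of $R\ge2$ routes, one of which delivers Rider-I directly. Run Algorithm 1 with $\mu$ uniform on the list, $\eta=\epsilon U$ and $K=\lceil(\ln R)/\epsilon\rceil$, where $0<\epsilon<1/2$. Then $\sigma_{K-1}$ earns at least $1-2\epsilon$ times the revenue of the best adaptive policy confined to the list. It uses at most $(4NW/\epsilon)^{K-1}$ forecasts in expectation (see the end of Appendix VIII-E).

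For fixed $\epsilon$ and polynomial $R$ and $W$, this is an explicit quasi-polynomial-time scheme. The exponential barrier thus depends on the abundance of routes as well as on the correlations.

## VI. Related Work

### A. Demand-Aware Ride-sharing

The model and the solution of Stage 2 are due to Lin et al. [1]. The extension to fleets in [2] and the multi-capacity matching guarantees of [5] assume independent arrivals. Scenario-based planning [6] accommodates general forecasting models, but is evaluated empirically.

### B. Stochastic Optimization with a Simulator

Generic sampling methods use a number of scenarios exponential in the horizon [10], [11]. Kearns et al. [10] also give a lower bound for processes with exponentially many controlled states. Our vehicle has polynomially many states and moves deterministically.

The closest positive results under arbitrary correlations give additive guarantees for optimal stopping [7], sparse packing and matching [8], and convex programs whose stages are coupled through the objective [9]. They do not cover the hard constraints that a road network imposes on consecutive moves.

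Dyer and Stougie [12] prove PSPACE-hardness of multi-stage programs whose distributions depend on earlier decisions. Condon et al. [13] use interactive proof techniques to show that stochastic problems are hard to approximate. We know of no earlier tight approximation exponent for routing with a simulator.

### C. Sources of the Techniques

The entropy calculation behind Theorem 3 is a form of the conservation law for directed information [14]. Algorithm 1 implements the reward-weighted policy update [15], [16] by rejection sampling. Its telescoping analysis follows Arimoto [17], and the product martingale in it is related to multiplicative duality for optimal stopping [18].

The games in the lower bounds are the sum-check protocol [19] and Shen's form [21] of Shamir's protocol [20]. The fact that few evaluations hide the sum of a low-degree polynomial is from [22]. Power sums are the classical syndromes of BCH codes [23]. The contributions of this paper are Theorem 3, its use in analyzing rollouts, and the checksum construction that meets the same exponent.

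## VII. Concluding Remarks

For one vehicle with one additional rider, we have located the limit of demand-aware routing under general demand statistics. When the revenue range is polynomial, polynomially many forecasts always give the ratio $O(N^{1/2+\epsilon})$. The ratio $N^{1/2-\epsilon}$ can require exponentially many forecasts, and it is PSPACE-hard already in the two-parent model.

Two questions remain open. The first is whether a generator as in Theorem 3 can be computed and sampled in polynomial time, which would make the threshold exact for running time too. The second is whether planar or grid-like networks permit a smaller exponent, since our hard networks are built for the purpose and are far from street maps.

## VIII. Appendix

### A. From Checking Games to Road Networks

Given $\epsilon$, fix an integer $\ell$ with

$$\frac{\ell^2-1}{2(\ell+2)^2}\ge\frac12-\epsilon. \tag{3}$$

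**Checking games.** Let $q$ be a power of two. Let $\Sigma$ be the set of the $q^4$ univariate polynomials of degree at most 3 over $\mathbb F_q$.

A *checking game* has $T\le q-3$ rounds. It consists of relations $\mathsf{Legal}_t(y)\subseteq\Sigma\times\Sigma$ for $y\in\mathbb F_q^2$, and of a random sequence of *hints* $y_1,\dots,y_T\in\mathbb F_q^2$. In round $t$, the player sees $y_t$ and names $g_t\in\Sigma$. With $g_0=0$, the player wins if $(g_{t-1},g_t)\in\mathsf{Legal}_t(y_t)$ for all $t$.

**Checksums.** Take a prime $p$ with $q^{\ell+3}<p\le2q^{\ell+3}$, so that $p>2\ell$. Number the triples $(t,y,z)$ with $1\le t\le T$, $y\in\mathbb F_q^2$ and $1\le z\le q^\ell$ lexicographically. This gives them distinct codes $\langle t,y,z\rangle\in\mathbb F_p$. Define

$$\mathcal C=\mathbb F_p^{2\ell},\qquad \nu(x)=(x,x^2,\dots,x^{2\ell})\in\mathcal C,$$

and extend $\nu$ additively to multisets. For multisets $X$ and $Z$,

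$$|X|=|Z|\le2\ell\ \text{ and }\ \nu(X)=\nu(Z)\quad\Longrightarrow\quad X=Z. \tag{4}$$

Indeed, since $p>2\ell$, Newton's identities recover the elementary symmetric functions of a multiset from these power sums.

**Network.** All edges are two-way. They take one slot unless stated otherwise.

- For $0\le t\le T$, layer $t$ has a node $(t,g,h)$ for each $g\in\Sigma$ and $h\in\mathcal C$. The source is $s=(0,0,0)$.
- For all $t,y,z,h$ and all $(g,g')\in\mathsf{Legal}_t(y)$, an edge joins $(t-1,g,h)$ to $(t,g',h+\nu(\langle t,y,z\rangle))$. Its *label* is $\langle t,y,z\rangle$. The label is determined by the endpoints, being the first coordinate of the change in $h$.
- For each $h\in\mathcal C$, a pickup node $u_h$ is joined to all nodes $(T,g,h)$ and to $d$.
- An edge of $T+2$ slots joins $s$ to $d$. We set $\Delta=T+2=\Delta^{\mathsf F}_{s,d}$.
- At most $q^4|\mathcal C|$ *signal nodes* are joined to $d$ by edges of $\Delta+1$ slots. Their requests have destination $d$. They can be observed but not served.
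- A node $d'$ is joined to $d$ by an edge of $(N-1)\Delta-1$ slots. Note that $N$ does not depend on this length.

We have $|\mathcal V|\le(T+3)q^4|\mathcal C|\le q^5|\mathcal C|$, $\Delta+1\le q$ and $p\le q^{\ell+4}$. Hence

$$q^{2\ell^2}\le N\le q^{2\ell(\ell+4)+6}\le q^{2(\ell+2)^2}. \tag{5}$$

Every fare and every maximum travel delay equals the corresponding fastest travel time. In particular, $U=\Delta$.

**Demands.** Draw the hints, and independently draw uniform independent *salts* $z_1,\dots,z_T\in\{1,\dots,q^\ell\}$. Let $x_t=\langle t,y_t,z_t\rangle$.

The signal nodes announce $(y_t,z_t)$ at slot $t-1$. More precisely, for each $t$ their requests in slots $0,\dots,t-1$ determine, and are determined by, $x_1,\dots,x_t$.

There is exactly one other request. It appears at slot $T+1$ at the node $u_{h^*}$, where $h^*=\sum_t\nu(x_t)$, and its destination is $d'$. The total revenue is $NU$ if this customer is picked up and $U$ otherwise. Thus $W=N$.

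A policy induces a player of the game. This player draws the salts itself, simulates the policy, and names in round $t$ the polynomial of the node that the vehicle enters in layer $t$. If the vehicle fails to advance, the player continues arbitrarily.

***Lemma** 1:* (a) If some player always wins, then $\mathsf{OPT}=NU$. (b) If the player induced by a policy wins with probability $\omega\le2q^{-\ell^2}$, then the policy earns at most $N^{1/2+\epsilon}U$.

*Proof:* For (a), follow the winning player and use the edge labeled $x_t$ in round $t$. The vehicle reaches $u_{h^*}$ at slot $T+1$.

For (b), observe that a vehicle at a pickup node at slot $T+1$ has advanced in every slot. Let $x'_1,\dots,x'_T$ be the labels it used, and let $M=\{t:x'_t\ne x_t\}$. A pickup with $M=\emptyset$ implies that the induced player wins, so it has probability at most $\omega$.

Now consider a pickup with $M\ne\emptyset$. Then

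$$\sum_{t\in M}\nu(x'_t)=\sum_{t\in M}\nu(x_t). \tag{6}$$

Since a code determines its round, the two sets of codes in (6) are disjoint. By (4), $|M|>2\ell$.

Take the last $\ell$ rounds of $M$, and let $j$ be the first of them. Let $X$ and $X'$ be the true and the used codes of these $\ell$ rounds. By (6),

$$\lambda_j:=\sum_{t<j}\big(\nu(x'_t)-\nu(x_t)\big)=\nu(X)-\nu(X'). \tag{7}$$

The vector $\lambda_j$ admits at most one $\ell$-set $X$ for which (7) holds with some $\ell$-set $X'$ disjoint from $X$. To see this, let $(Z,Z')$ be another such pair. By (4), the multisets $X+Z'$ and $Z+X'$ coincide. As $X$ avoids $X'$, we get $X\subseteq Z$, and so $X=Z$.

For a fixed $j$, the vector $\lambda_j$ depends only on the policy's own randomness and on $x_1,\dots,x_{j-1}$. Hence the set $X$ that it determines is independent of $z_j,\dots,z_T$. For $X$ to consist of true codes of rounds $t\ge j$, a prescribed set of $\ell$ of these salts must take prescribed values. This has probability at most $q^{-\ell^2}$.

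A union bound over $j$ shows that the pickup probability is at most $\omega+Tq^{-\ell^2}$. By (5) and (3),

$$\frac{\mathsf{Val}}{NU}\le\omega+Tq^{-\ell^2}+\frac1N\le(T+3)q^{-\ell^2}\le q^{1-\ell^2}\le N^{-1/2+\epsilon}.\qquad∎$$

### B. Proof of Theorem 1

**The game.** Let $m$ be large, and let $q$ be the least power of two with $q\ge(3m+1)^2$. The game consists of $\kappa=2\ell^2$ runs of $m+1$ rounds each. Thus $T=\kappa(m+1)\le q-3$ for large $m$.

Run $j$ uses a polynomial $f_j$ over $\mathbb F_q$ in $m$ variables, of degree at most 2 in each. It also uses fresh uniform coins $\rho_1,\dots,\rho_m\in\mathbb F_q$. Numbering the rounds within the run, the rules are as follows.

- In round 1, the hint is $(0,0)$ and every move is legal.
- In round $i$ with $2\le i\le m$, the hint is $(\rho_{i-1},0)$. The move is legal if $g_i(0)+g_i(1)=g_{i-1}(\rho_{i-1})$.
- In round $m+1$, the hint is $(\rho_m,a)$ with $a=f_j(\rho_1,\dots,\rho_m)$. The move is legal if $g_m(\rho_m)=a$.

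The signal nodes display each $(y_t,z_t)$ in binary. The legal moves, and hence the network, do not depend on $f_1,\dots,f_\kappa$. Only the demand law does.

A player who knows $f_j$ always passes the run by naming

$$g_i^*(X)=\sum_{v\in\{0,1\}^{m-i}}f_j(\rho_1,\dots,\rho_{i-1},X,v),\qquad 1\le i\le m.$$

By Lemma 1(a), $\mathsf{OPT}=NU$ for every choice of the polynomials.

Let $S_j$ be the sum of $f_j$ over $\{0,1\}^m$, and suppose that a player starts with $g_1(0)+g_1(1)\ne S_j$. Then $g_1\ne g_1^*$. Whenever $g_i\ne g_i^*$, the two polynomials agree at the fresh coin $\rho_i$ with probability at most $3/q$. If they disagree there, then legality forces $g_{i+1}\ne g^*_{i+1}$, or the last test fails when $i=m$. Such a player passes the run with probability at most $3m/q$.

**Forecasts hide the sums.** Choose the $f_j$ independently and uniformly. A forecast, including the test that the history is possible, can be produced from at most one evaluation of each $f_j$.

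Take a policy that uses at most $2^{m/2}$ forecasts in expectation. Modify its induced player to name only zero polynomials from the moment it would request forecast number $2^m$. By Markov's inequality, this changes the winning probability by at most $2^{-m/2}$.

Consider the moment at which the modified player names the first polynomial of run $j$. Condition on the following:

- the private coins of the player and of the forecaster, and the salts;
- all polynomials other than $f_j$, and the hints of the earlier runs;
- the values of $f_j$ obtained so far.

These data determine the outcomes of the earlier runs and the polynomial $g_1$. They also determine the set $Y$ of points at which $f_j$ was evaluated, and $|Y|<2^m$. Conditionally, $f_j$ is uniform among the polynomials with the observed values on $Y$.

Multilinear polynomials form a space of dimension $2^m$, so some nonzero multilinear $\psi$ vanishes on $Y$. There is a point $v\in\{0,1\}^m$ with $\psi(v)\ne0$. The polynomial

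$$\psi(X_1,\dots,X_m)\prod_{i:v_i=1}X_i\prod_{i:v_i=0}(1-X_i)$$

has degree at most 2 in each variable and vanishes on $Y$. Its sum over $\{0,1\}^m$ is $\psi(v)\ne0$. Adding any multiple of it preserves the conditional law of $f_j$. Therefore $S_j$ is conditionally uniform, and $g_1(0)+g_1(1)=S_j$ with probability $1/q$.

It follows that run $j$ is passed with conditional probability at most $(3m+1)/q\le q^{-1/2}$. Averaged over the polynomials, the original player wins with probability at most

$$q^{-\kappa/2}+2^{-m/2}\le2q^{-\ell^2}$$

for large $m$. The same bound holds for some fixed choice of the polynomials, and Lemma 1(b) applies to the corresponding demand law.

Finally, for large $m$ we have $q^{1/3}\le\Delta\le4\ell^2m$. With $c=1/(8(\ell+2)^2)$, this gives $2^{c\Delta}\le2^{m/2}$ and, by (5), $\Delta\ge N^c$. ∎

### C. Proof of Theorem 2

**The formula.** We reduce from deciding a quantified Boolean formula in $m$ variables whose matrix is a CNF in which each variable occurs at most three times. This problem is PSPACE-complete. To bound the occurrences, replace each occurrence by a new innermost existential variable, and link every original variable to its copies by a cycle of implications. We may assume that $m$ is large.

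Let $L=m(m+1)$, and let $q$ be the least power of two with $q\ge9L^2$. Replace negation by $1-X$, a clause by $1-\prod(1-\text{literal})$, and conjunction by multiplication. This gives a polynomial $F_L$ over $\mathbb F_q$, of degree at most 3 in each variable, that agrees with the matrix on Boolean points.

Write down the quantifiers from the outermost to the innermost. After each, insert one linearization for each of the $m$ variables. Let the $i$-th of these $L$ operators act on variable $j(i)$, and define

$$\Phi_i(u,v,a)=\begin{cases}uv&\text{for }\forall,\\ u+v-uv&\text{for }\exists,\\ (1-a)u+av&\text{for a linearization,}\end{cases}$$

$$F_{i-1}=\Phi_i\big(F_i|_{X_{j(i)}=0},\;F_i|_{X_{j(i)}=1},\;X_{j(i)}\big).$$

Each quantifier is applied to a multilinear polynomial. Hence every $F_i$ has degree at most 3 in each variable. Linearizations preserve values at Boolean points, so $F_0(0,\dots,0)$ is the truth value of the formula.

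**The game.** There are $\kappa=2\ell^2$ independent runs of $L+1$ rounds, so $T\le q-3$ for large $m$. A run uses uniform coins $\rho_1,\dots,\rho_L\in\mathbb F_q$, and we put $\rho_0=0$. Let $\zeta^0=(0,\dots,0)$, and obtain $\zeta^i$ from $\zeta^{i-1}$ by setting coordinate $j(i)$ to $\rho_i$.

The hint of round $i$ is $(\rho_{i-1},a_i)$, where $a_i=\zeta^{i-1}_{j(i)}$ for $i\le L$ and $a_{L+1}=F_L(\zeta^L)$. Write $c_0=1$ and $c_i=g_i(\rho_i)$. The move in round $i\le L$ is legal if

$$\Phi_i(g_i(0),g_i(1),a_i)=c_{i-1}.$$

The last move is legal if $c_L=a_{L+1}$. Each test involves only the current hint and two consecutive polynomials, as required.

Let $g_i^*$ be the restriction of $F_i$ to variable $j(i)$, with the other variables fixed as in $\zeta^{i-1}$. Then

$$\Phi_i(g^*_i(0),g^*_i(1),a_i)=F_{i-1}(\zeta^{i-1}),\qquad g_i^*(\rho_i)=F_i(\zeta^i).$$

If the formula is true, naming the $g_i^*$ always wins.

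If it is false, then $c_0\ne F_0(\zeta^0)$. Whenever $c_{i-1}\ne F_{i-1}(\zeta^{i-1})$, a legal $g_i$ differs from $g_i^*$. In that case $c_i\ne F_i(\zeta^i)$, except with probability $3/q$. A run is therefore passed with probability at most $3L/q\le q^{-1/2}$, whatever happened earlier. Every player wins with probability at most $q^{-\ell^2}$, and Lemma 1 gives the claimed gap.

**The two-parent description.** The coins and salts are strings of fair bits. A Boolean circuit with fan-in two computes the hints and $h^*$ from these bits, using $T(\log q)^{O(1)}$ gates. A further $O(\ell^2\log q)$ gates for each $h\in\mathcal C$ test whether $h^*=h$. For large $m$, there are at most $q^4|\mathcal C|$ input bits and gates in total.

Give each input bit and each gate its own signal node, where a request represents the value 1. The fresh bits of round $t$ are placed in slot $t-1$. Each gate is placed in the slot of its latest input, and is listed after its inputs. The pair $(u_h,T+1)$ has the test for $h$ as its only parent. All other pairs have no request.

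This is a two-parent model whose signals reveal exactly the information prescribed in Appendix VIII-A. For fixed $\ell$, it is constructed in polynomial time.

For the last claim, apply the reduction with $\epsilon/2$ in place of $\epsilon$. A policy of ratio $N^{1/2-\epsilon}$ earns at least $N^{1/2+\epsilon}U$ on true formulas and at most $N^{1/2+\epsilon/2}U$ on false ones. Revenues lie in $[0,NU]$, so polynomially many simulated trips distinguish the two cases. ∎

### D. Proof of Theorem 3

For a pair $x=(b,\pi)$, let $f_A(x)\in[0,\infty]$ be the left side of (2).

**a) The bound on average.** Let $a$ be a distribution that gives every route positive probability. Let $b(\cdot\mid w)$ be $a$ conditioned on stopping at $w$. Draw $A$ from $a$, put $w=e(A)$, and draw $B$ from $b(\cdot\mid w)$.

Given $w$, the routes $A$ and $B$ are independent and identically distributed. Hence $(A,B)$ and $(B,A)$ have the same law, and

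$$H(A,B)=H(w)+2H(B\mid w). \tag{8}$$

Let $\pi$ draw $B_t$ from its conditional law given $(B_{<t},A_{\le t})$ in this experiment. If the condition has probability zero, let it take any legal action. Call the resulting pair $x(a)$. Since $a$ has full support, every $f_A(x(a))$ is finite.

Put $S=\sum_tH(B_t\mid B_{<t},A_{\le t})$. Then

$$\sum_Aa(A)f_A(x(a))=\mathbb E\ln b(B\mid w)-\mathbb E\ln\pi(B\mid A)=S-H(B\mid w). \tag{9}$$

Using first the chain rule, then symmetry, and then the fact that conditioning does not increase entropy, we get

$$H(A,B)=\sum_tH(A_t\mid A_{<t},B_{<t})+S=\sum_tH(B_t\mid A_{<t},B_{<t})+S\ge2S.$$

Together with (8) and (9), this gives

$$\sum_Aa(A)f_A(x(a))\le\tfrac12H(w)\le\tfrac12\ln N. \tag{10}$$

**b) The bound for every route.** A family of distributions $\pi(\cdot\mid A)$ comes from a pursuit rule exactly when, for each $t$, the marginal of $B_{\le t}$ depends only on $A_{\le t}$. The rule is recovered by taking ratios of consecutive marginals.

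These conditions are linear, so the pairs $(b,\pi)$ form a polytope. Each $f_A$ is convex and lower semicontinuous on it. Let $\mathcal X$ be the convex subset on which all the $f_A$ are finite. It is nonempty by part a).

Suppose that, for some $\gamma>0$, no $x\in\mathcal X$ satisfies $\max_Af_A(x)\le\frac12\ln N+\gamma$. Then the convex sets

$$\{y:\ y_A\ge f_A(x)\text{ for all }A,\text{ for some }x\in\mathcal X\}\quad\text{and}\quad\{y:\ y_A\le\tfrac12\ln N+\gamma\text{ for all }A\}$$

are disjoint. A separating hyperplane yields a probability vector $a$ with

$$\sum_Aa(A)f_A(x)\ge\tfrac12\ln N+\gamma\qquad\text{for all }x\in\mathcal X.$$

Mix a sufficiently small multiple of the uniform distribution into $a$. As $f_A\ge0$, the resulting distribution $a'$ satisfies $\sum_Aa'(A)f_A(x)>\frac12\ln N$ on all of $\mathcal X$. It has full support, so this contradicts (10) at $x(a')$.

Thus $\inf_x\max_Af_A(x)\le\frac12\ln N$. By compactness and lower semicontinuity, the infimum is attained. ∎

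### E. Proof of Theorem 4

Write $\bar r(B,\xi)=r(e(B),\xi)+\eta$ and $v_k=\mathsf{Val}(\sigma_k)+\eta$.

**a) One level of rollouts.** For a route prefix and a possible demand history, let $J_k$ be the expected value of $\bar r$ when $\sigma_k$ completes the trip. Then $J_k\ge\eta>0$. It equals $v_k$ on empty arguments and $\bar r$ on complete ones.

One pass through the loop of Algorithm 1 returns the action $B_t$ with probability

$$\sigma_k(B_t\mid B_{<t},\xi_{\le t})\,\frac{J_k(B_{\le t},\xi_{\le t})}{WU+\eta}$$

when the algorithm is called at level $k+1$. The passes are independent. Normalizing and multiplying over $t$, we obtain

$$\sigma_{k+1}(B\mid\xi)=\sigma_k(B\mid\xi)\,\Gamma_k(B,\xi),\qquad\Gamma_k(B,\xi)=\prod_{t=0}^{\Delta}\frac{J_k(B_{\le t},\xi_{\le t})}{J_k(B_{<t},\xi_{\le t})}. \tag{11}$$

Regrouping the factors gives

$$\frac{\bar r}{\Gamma_k}=v_k\prod_{t=0}^{\Delta}\frac{J_k(B_{<t},\xi_{\le t})}{J_k(B_{<t},\xi_{<t})}.$$

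Under any policy, the law of $\xi_t$ given $(B_{<t},\xi_{<t})$ is $P(\cdot\mid\xi_{<t})$. Given these data, the $t$-th factor on the right has mean one and the earlier factors are fixed. Hence

$$\mathbb E_\sigma[\bar r/\Gamma_k]=v_k\qquad\text{for every policy }\sigma. \tag{12}$$

Taking $\sigma=\sigma_k$ and applying the Cauchy–Schwarz inequality,

$$v_k^2=(\mathbb E_{\sigma_k}\bar r)^2\le\mathbb E_{\sigma_k}[\bar r\,\Gamma_k]\;\mathbb E_{\sigma_k}[\bar r/\Gamma_k]=v_{k+1}v_k.$$

So $v_k$ is nondecreasing in $k$.

**b) Comparison with the optimum.** Let $A(\xi)$ be the route of an optimal deterministic policy, and put $v^*=\mathsf{OPT}+\eta$. Let $(b,\pi)$ satisfy (2). Since $A_{\le t}(\xi)$ depends only on $\xi_{\le t}$, the formula $\sigma(B\mid\xi)=\pi(B\mid A(\xi))$ defines a policy.

Define a probability distribution on pairs $(\xi,B)$ by

$$Q(\xi,B)=\frac{P(\xi)\,\bar r(A(\xi),\xi)}{v^*}\;b\big(B\mid e(A(\xi))\big).$$

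On the support of $Q$, the routes $B$ and $A=A(\xi)$ have the same stopping point, and hence the same revenue. Keeping only this support in (12),

$$v_k\ge v^*\,\mathbb E_Q\left[\frac{\pi(B\mid A)}{b(B\mid e(A))\,\Gamma_k(B,\xi)}\right].$$

Take logarithms and apply Jensen's inequality. Then apply (2) for each fixed $\xi$. This gives

$$\ln v_k\ge\ln v^*-\tfrac12\ln N-\mathbb E_Q\ln\Gamma_k. \tag{13}$$

On the support of $Q$ we have $\mu(B)\ge b(B\mid e(A))/N>0$. By (11),

$$\sum_{k=0}^{K-1}\mathbb E_Q\ln\Gamma_k=\mathbb E_Q\ln\frac{\sigma_K(B\mid\xi)}{\mu(B)}\le\ln N+\mathbb E_Q\ln\frac{\sigma_K(B\mid\xi)}{b(B\mid e(A))}\le\ln N. \tag{14}$$

The last step is the nonnegativity of relative entropy for each fixed $\xi$.

Average (13) over $k=0,\dots,K-1$, and use (14) and the monotonicity of $v_k$. We obtain

$$v_{K-1}\ge v^*N^{-1/2-1/K}.$$

Since $K\ge2$ and $\mathsf{OPT}\ge U$, we have $\eta\le\frac12\mathsf{OPT}\cdot N^{-1/2-1/K}$. Subtracting $\eta$ proves the revenue bound.

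**c) Number of forecasts.** Let $c_k$ be the largest expected number of forecasts used by one call at level $k$, so $c_0=0$. Each pass through the loop returns with probability at least $\eta/(WU+\eta)\ge1/(3NW)$. By Wald's identity,

$$c_k\le3NW\big(1+(\Delta+1)c_{k-1}\big).$$

A whole trip uses at most $C_k=(\Delta+1)c_k$ forecasts in expectation. We have $C_k\le3N^2W(1+C_{k-1})$, and induction gives $C_k\le(6N^2W)^k$. ∎

**The variant in Sec. V-B.** In part b), let $A(\xi)$ be the route of the best deterministic policy confined to the list, and let $v^*$ be its revenue plus $\eta$. Take this policy as $\sigma$, and set $B=A(\xi)$ under $Q$.

Then (13) holds without the term $\frac12\ln N$. The sum in (14) is at most $\ln R$, because $\mu(B)=1/R$ and $\sigma_K\le1$. Hence $v_{K-1}\ge R^{-1/K}v^*\ge(1-\epsilon)v^*$. The best revenue on the list is at least $U$, so subtracting $\eta=\epsilon U$ leaves the factor $1-2\epsilon$. Each pass now returns with probability at least $\epsilon/(2W)$, and part c) gives the stated number of forecasts.
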